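\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Multi}{\operatorname{Multi}}
\newcommand{\bS}{\mathbb S}
\newcommand{\bT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\bN}{\mathbf N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Central limit theorems and optimal estimates of individual admixture for reference databases of any size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In the supervised admixture model, the ancestry proportions $q$ of an individual are estimated from $M$ markers, using a reference database of $N$ individuals. Pfaffelhuber and Rohde proved a central limit theorem for the maximum likelihood estimator when $N\to\infty$, $M$ is fixed, and the maximizer lies in the interior of the simplex. We extend their theorem to growing $M$ and to the boundary. A bias of order $1/N$ appears, which in general invalidates the usual error bars unless $M=o(N^2)$. We then remove the need for a large database. We construct an estimator which is asymptotically normal at rate $\sqrt M$, uniformly over all database sizes, down to one individual per population. For interior $q$ and every database size, we determine the optimal asymptotic variance and show that this estimator attains it. If all reference samples grow, however slowly, the variance is the same as for known allele frequencies.
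\end{abstract}

\section{Introduction}

Estimates of individual admixture (IA) describe which fractions of a genome come from each of $K$ ancestral populations. They are used in population genetics and in forensics, and are usually computed within the admixture model of {\sc STRUCTURE} \citep{PSD} and {\sc ADMIXTURE} \citep{ANL}. In the supervised setting, a test individual is typed at $M$ markers. The allele frequencies $p$ of the populations are estimated from a reference database of $N$ individuals and inserted into the likelihood, which is then maximized over the IA $q$.

The resulting maximum likelihood (ML) estimator $\hat Q^N$ is uncertain because both $M$ and $N$ are finite. Let $\hat q$ be the ML-estimator for known $p$. Theorem~1 of \citet{PR} states that $\sqrt{4NM}(\hat Q^N-\hat q)$ has a centered normal limit as $N\to\infty$, provided that $M$ is fixed and all entries of $\hat q$ are positive. They add the resulting variance to that of $\hat q$ for large $M$ \citep{Pfaff} in order to obtain error bars. Since markers are much easier to obtain than reference individuals, one would like a theory in which $M$ is large and $N$ is arbitrary.

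We briefly review what is known. \citet{Heinzel} proves consistency results, a limit theorem on the boundary of the simplex for known $p$, and a central limit theorem in which a fixed finite number of allele frequencies and ancestries are unknown. \citet{Dette} develop a bootstrap test for known $p$, and examine finite reference panels by simulation. Bias caused by errors in allele frequencies has been seen in simulations, e.g.\ by \citet{AL}. Methods based on $f$-statistics \citep{Patterson,Lipson} avoid such bias by estimating second moments unbiasedly, but second moments do not in general carry all information on $q$. In related models, \citet{BBN} obtain asymptotically normal estimates of possibly sparse topic weights, and \citet{XGW} correct estimates of cell type proportions for noise in the reference data. We are not aware of an efficiency bound, or of an efficient estimator, for IA with a finite reference database.

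We prove three theorems. Theorem~\ref{T1} extends the theorem of \citet{PR} to arbitrary $M$, and to $\hat q$ on the boundary if $\log M=o(N)$. It shows that their limit law persists in general only for $M=o(N)$. The corresponding threshold for their error bars is $M=o(N^2)$; see Proposition~\ref{P1}. Our main results, Theorems~\ref{T2} and~\ref{T3}, show that these restrictions come from the estimator and not from the data. Theorem~\ref{T2} is a central limit theorem for a new estimator $q^\star$, with no condition on the size of the database. Theorem~\ref{T3} shows that, for interior $q$ and every size of the database, no estimator is better in the local asymptotic minimax sense. Section~\ref{S3} contains error bars and explicit examples.

Several of our tools are borrowed. The allele frequencies are incidental parameters in the sense of \citet{NS}, and a bias like the one in Theorem~\ref{T1} is familiar from panel data \citep{HN}. Writing a constrained maximizer as a projection is the normal map device of \citet{Robinson}. Eliminating incidental parameters by exactly unbiased moment functions is known as functional differencing; see \citet{Bonhomme}, and \citet{BJW} for its relation to efficient scores. We combine moment functions by the method of \citet{Hansen}, regularized as in \citet{CF}. What we add is a description of all unbiased moment functions of the admixture model, together with upper and lower bounds that match for all database sizes and for non-random allele frequencies.

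\begin{remark}[Notation]
Vectors are columns, $1$ is the vector of ones, $e_k$ is a unit vector, $E_n$ is the identity matrix, and $|\cdot|$ is the Euclidean or the operator norm. We write $\bS_n$ for the set of probability vectors in $\mathbb R^n$, and
\[
\bS:=\bS_K,\qquad \bS^\circ:=\{q\in\bS:\min_kq_k>0\},\qquad \bT:=\{s\in\mathbb R^K:\ip s1=0\}.
\]
Inequalities between symmetric $K\times K$ matrices refer to their quadratic forms on $\bT$, and a number $c$ then stands for $cE_K$. If $H>0$, then $H^-$ is its inverse on $\bT$, i.e.\ the symmetric matrix with $H^-1=0$ and $H^-Hs=s$ for $s\in\bT$. If $\ip z1=1$, then $\Pi_H(z)$ is the minimizer of $(q-z)^\top H(q-z)$ over $q\in\bS$. Weak convergence is denoted by $\Rightarrow$, and $\rho$ is the bounded Lipschitz metric.

The number $K\ge2$ of populations, the number $I\geq2$ of alleles and a constant $\kappa>0$ are fixed. Unless stated otherwise, constants $c,C>0$ and $O$-terms depend only on these. All other parameters may vary along the sequences in our limit theorems, which therefore hold uniformly in them.
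\end{remark}

\section{Model and main results}

Let $\mathcal A:=\bS_I^K$ be the set of allele frequency tables $a=(a_{ki})$ for one marker. The row $a_k\in\bS_I$ belongs to population $k$, and the column $a_{\cdot i}\in[0,1]^K$ to allele $i$. The database contains $N_k$ diploids from population $k$, and
\[
\bN=(N_1,\dots,N_K)\in\{1,2,\dots,\infty\}^K .
\]

\begin{definition}[Admixture model with a reference database]
For $q\in\bS$ and $a\in\mathcal A$, the data $D=(X,P_1,\dots,P_K)$ at one marker has, under $\mathbb P_{q,a}$, independent components
\[
X\sim\Multi\big(2,(\ip q{a_{\cdot i}})_{i\le I}\big),\qquad 2N_kP_k\sim\Multi(2N_k,a_k),
\]
where $P_k:=a_k$ if $N_k=\infty$. We observe independent $D_m\sim\mathbb P_{q,p_m}$, $m=1,\dots,M$, with unknown, non-random tables $p_m=(p_{kim})_{k,i}$. The entries of $D_m$ are written $X_{im}$ and $P_{kim}$, and the joint law is $\mathbb P_{q,p}$. We set $G_p:=\frac1M\sum_m\delta_{p_m}$. For a probability measure $G$ on $\mathcal A$, we write $\mathbb P_{q,G}$ for the law of $(a,D)$ if $a\sim G$ and, given $a$, $D\sim\mathbb P_{q,a}$.
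\end{definition}

For known $a$, the score in direction $s\in\bT$ and half of the Fisher information are
\begin{equation}\label{eq:H}
S_s:=\sum_{i}X_i\frac{\ip s{a_{\cdot i}}}{\ip q{a_{\cdot i}}},\qquad
H(q,G):=\int\sum_i\frac{a_{\cdot i}a_{\cdot i}^\top}{\ip q{a_{\cdot i}}}\,G(da),
\end{equation}
where terms with $a_{\cdot i}=0$ are omitted. Thus $\E_{q,a}[S_s]=0$ and $\E_{q,G}[S_s^2]=2s^\top H(q,G)s$. For $q\in\bS^\circ$ we have $|\alpha|/\ip q\alpha\le1/\min_kq_k$ for all non-zero $\alpha\in[0,1]^K$. Hence $S_s$ is bounded, and $H$ is jointly continuous at $(q,G)$. In the notation of \citet{PR}, $H^-=\Sigma-qq^\top$.

\subsection{A central limit theorem for the ML-estimator with many markers}

In this subsection, $N:=\sum_kN_k<\infty$, and $r_k:=N_k/N\ge\kappa$ for all $k$. Up to a constant, the scaled log-likelihood of a genotype $x$ is
\[
\ell(p,q|x):=\frac1{2M}\sum_{m,i}x_{im}\log\ip q{p_{\cdot im}},
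\]
where terms with $x_{im}=0$ or $p_{\cdot im}=0$ are omitted. Let $\hat q$ and $\hat Q^N$ maximize $\ell(p,\cdot|x)$ and $\ell(P,\cdot|x)$ over $\bS$. So $\hat Q^N$ ignores alleles which do not occur in the database. As in \citet{PR}, we first keep $x$ non-random.

\begin{assumption}\label{A1}
We have $\ip{\hat q}{p_{\cdot im}}\ge\kappa$ whenever $x_{im}>0$, and $H_x:=-\nabla^2\ell(p,\hat q|x)\ge\kappa$.
\end{assumption}

\noindent
The variance and the bias are expressed through
\begin{align*}
\Delta_{im}&:=x_{im}\Big(\frac{E_K}{\ip{\hat q}{p_{\cdot im}}}-\frac{p_{\cdot im}\hat q^\top}{\ip{\hat q}{p_{\cdot im}}^2}\Big),\\
\Gamma_x&:=\frac1{2M}\sum_{m,i,j}\Delta_{im}\,\diag\Big(\frac{p_{kim}(\delta_{ij}-p_{kjm})}{r_k}\Big)_{k\le K}\,\Delta_{jm}^\top,\\
b(q,\alpha)&:=\sum_k\frac{\alpha_k(1-\alpha_k)}{r_k}\Big(\frac{q_k^2\,\alpha}{\ip q\alpha^3}-\frac{q_k\,e_k}{\ip q\alpha^2}\Big),\qquad
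\beta_x:=\frac1{2M}\sum_{m,i}x_{im}b(\hat q,p_{\cdot im}),
\end{align*}
where terms with $x_{im}=0$ vanish.

\begin{theorem}[Central limit theorem for the ML-estimator]\label{T1}
Let Assumption~\ref{A1} hold and $N\to\infty$. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $\min_k\hat q_k\ge\kappa$, and $M$ is arbitrary;
\item[(ii)] $\log M=o(N)$, and $\hat q\in\bS$ is arbitrary.
\end{enumerate}
Then, with probability tending to one, $\hat Q^N$ is unique and
\[
\hat Q^N=\Pi_{H_x}\Big(\bar z+\frac{Z}{\sqrt{4NM}}\Big).
\]
Here, $\rho\big(\mathrm{law}(Z),\mathcal N(0,H_x^-\Gamma_xH_x^-)\big)\to0$, and $\bar z$ is non-random with
\begin{equation}\label{eq:zbar}
\bar z=\hat q+H_x^-\nabla\ell(p,\hat q|x)+\frac1{2N}H_x^-\beta_x+O(N^{-2}).
\end{equation}
\end{theorem}

\noindent
If the test genotype is drawn from the model, the same argument describes the total error.

\begin{proposition}[Total error of the ML-estimator]\label{P1}
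Let $x=X$ be distributed according to $\mathbb P_{q,p}$. Assume that $\ip q{p_{\cdot im}}\ge\kappa$ for all $i,m$, that $H:=H(q,G_p)\ge\kappa$, and that (i) or (ii) holds with $q$ in place of $\hat q$. Put $\beta:=\frac1M\sum_{m,i}\ip q{p_{\cdot im}}b(q,p_{\cdot im})$. If $M\to\infty$ and $N$ exceeds a suitable constant, then, with probability tending to one,
\[
\hat Q^N=\Pi_H\Big(q+\frac{H^-\beta}{2N}+\frac{Z'}{\sqrt{2M}}+R\Big),
\]
where $\rho(\mathrm{law}(Z'),\mathcal N(0,H^-))\to0$ and $|R|\le CN^{-2}+O_P\big(M^{-1}+(MN)^{-1/2}\big)$.
\end{proposition}

\begin{remark}[Two thresholds]\label{rem:thr}
In case (i), $\nabla\ell(p,\hat q|x)=1$, and the projection is inactive with probability tending to one. Hence
\[
\sqrt{4NM}(\hat Q^N-\hat q)=Z+\sqrt{M/N}\,\big(H_x^-\beta_x+O(1/N)\big).
\]
Let $\Sigma_x$ be the ordinary inverse of $H_x$. Since $H_x\hat q=1$ and $\Gamma_x\hat q=0$, we have $H_x^-=\Sigma_x-\hat q\hat q^\top$ and $H_x^-\Gamma_xH_x^-=\Sigma_x\Gamma_x\Sigma_x$. For fixed $M$, this is Theorem~1 of \citet{PR} for multinomial reference samples. If $|H_x^-\beta_x|$ is bounded away from zero, their normal approximation is valid if and only if $M=o(N)$.

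Similarly, consider case (i) of Proposition~\ref{P1}, with $|H^-\beta|$ bounded away from zero. The bias is negligible on the scale $M^{-1/2}$ if and only if $M=o(N^2)$. If $M/N^2\to\infty$, every region of diameter $O(M^{-1/2})$ around $\hat Q^N$ has coverage tending to zero. For each sufficiently large fixed $N$, the estimator is inconsistent. Section~\ref{S32} gives an example.
\end{remark}

\noindent
Both proofs use the following deterministic lemma.

\begin{lemma}[Perturbing a constrained maximum]\label{L1}
Let $q_0\in\bS$ and $B:=\{q\in\bS:|q-q_0|\le\delta\}$. Let $h:\bS\to[-\infty,\infty)$ be concave, with a smooth extension near $B$ whose Hessian is $C_0$-Lipschitz on $B$. Let $H\ge\kappa$, and let $v$ satisfy $\ip v{q-q_0}\le0$ for all $q\in\bS$. Put
\[
\eta_1:=|\nabla h(q_0)-v|,\qquad\eta_2:=|\nabla^2h(q_0)+H|.
\]
There are $c,C$, depending only on $\kappa,\delta,C_0$, such that the following holds if $\eta_1+\eta_2\le c$. The function $h$ has a unique maximizer $q_1$, and $|q_1-q_0|\le C\eta_1$. Moreover, $z_1:=q_1+H^-\nabla h(q_1)$ satisfies
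\[
q_1=\Pi_H(z_1),\qquad|z_1-q_0-H^-\nabla h(q_0)|\le C\eta_1(\eta_1+\eta_2).
\]
\end{lemma}

\begin{proof}
Decrease $\delta$ so that $C_0\delta\le\kappa/4$, and take $c<\min(1,\delta)\kappa/4$. On $B$ we then have $\nabla^2h\le-\kappa/2$ and
\[
h(q)-h(q_0)\le\eta_1|q-q_0|-\tfrac\kappa4|q-q_0|^2 .
\]
So $h(q)<h(q_0)$ if $4\eta_1/\kappa<|q-q_0|\le\delta$, and by concavity also if $|q-q_0|>\delta$. This gives existence, uniqueness and the bound on $|q_1-q_0|$. For $q\in\bS$,
\[
(q-q_1)^\top H(z_1-q_1)=\ip{q-q_1}{\nabla h(q_1)}\le0,
\]
which characterizes $q_1$ as $\Pi_H(z_1)$. Finally,
\[
z_1-q_0-H^-\nabla h(q_0)=H^-\big(H(q_1-q_0)+\nabla h(q_1)-\nabla h(q_0)\big),
\]
and this has norm at most $\kappa^{-1}(\eta_2+C_0|q_1-q_0|)|q_1-q_0|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
\emph{Step 1: A modified likelihood.} Only pairs $(i,m)$ with $x_{im}>0$ matter. Set $P'_{im}:=1$ if $P_{\cdot im}=0$ in case (i), or if $|P_{\cdot im}-p_{\cdot im}|>\kappa/4$ in case (ii). Otherwise set $P'_{im}:=P_{\cdot im}$. Define the concave functions
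\[
\ell^N(q):=\frac1{2M}\sum_{m,i}x_{im}\log\ip q{P'_{im}},\qquad\bar\ell:=\E[\ell^N].
\]
In case (i), $\ell^N=\ell(P,\cdot|x)$ on $\bS$. In case (ii), this holds with probability at least $1-CMe^{-cN}\to1$, by Hoeffding's inequality.

Let $B:=\{q\in\bS:|q-\hat q|\le\kappa/(4\sqrt K)\}$ and $\phi(q,\alpha):=\alpha/\ip q\alpha$. If $q\in B$ and $|\alpha-p_{\cdot im}|\le\kappa/4$, then $\ip q\alpha\ge\kappa/2$. In case (i), we also have $\min_kq_k\ge\kappa/2$ on $B$. In both cases, $|\phi(q,P'_{im})|\le C$ on $B$. So the first three derivatives of $\ell^N$ and $\bar\ell$ are bounded by $C$ on $B$.

\emph{Step 2: Moments.} For $q\in B$, regard $\phi(q,P'_{im})$ and $\phi\phi^\top(q,P'_{im})$ as functions of $P_{\cdot im}$. They are bounded, and have bounded derivatives up to order four within distance $\kappa/4$ of $p_{\cdot im}$. Therefore their Taylor polynomials of order $j\le3$ at $p_{\cdot im}$ have error at most $C|P_{\cdot im}-p_{\cdot im}|^{j+1}$, for \emph{all} values of $P_{\cdot im}$. The entries of $P_{\cdot im}-p_{\cdot im}$ are independent and centered. Their variances are $p_{kim}(1-p_{kim})/(2Nr_k)$, and their third and fourth moments are $O(N^{-2})$. Since
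\[
\frac12\frac{\partial^2\phi}{\partial\alpha_k^2}=\frac{q_k^2\,\alpha}{\ip q\alpha^3}-\frac{q_k\,e_k}{\ip q\alpha^2},
\]
we obtain
\begin{equation}\label{eq:mom}
\begin{aligned}
\E[\phi(q,P'_{im})]&=\phi(q,p_{\cdot im})+\frac{b(q,p_{\cdot im})}{2N}+O(N^{-2}),\\
\E[\phi\phi^\top(q,P'_{im})]&=\phi\phi^\top(q,p_{\cdot im})+O(N^{-1}).
\end{aligned}
\end{equation}
The entries of both random variables have variance $O(1/N)$.

\emph{Step 3: The centering.} Apply Lemma~\ref{L1} with $h=\bar\ell$, $q_0=\hat q$, $v=\nabla\ell(p,\hat q|x)$ and $H=H_x$. By \eqref{eq:mom}, $\eta_1+\eta_2=O(1/N)$. So the maximizer $\bar q$ of $\bar\ell$ satisfies $\bar q-\hat q=O(1/N)$, and $\bar z:=\bar q+H_x^-\nabla\bar\ell(\bar q)$ satisfies \eqref{eq:zbar}.

\emph{Step 4: The fluctuations.} Apply Lemma~\ref{L1} with $h=\ell^N$, $q_0=\bar q$, $v=\nabla\bar\ell(\bar q)$ and $H=H_x$. By independence of the markers, $\eta_1=O_P((NM)^{-1/2})$ and $\eta_2=O_P(N^{-1/2})$. With probability tending to one, we find $\hat Q^N=\Pi_{H_x}(z_1)$, where
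\[
Z:=\sqrt{4NM}(z_1-\bar z)=\sqrt{4NM}\,H_x^-\big(\nabla\ell^N(\bar q)-\nabla\bar\ell(\bar q)\big)+o_P(1).
\]
By Step~2 and $\bar q-\hat q=O(1/N)$,
\[
x_{im}\phi(\bar q,P'_{im})=x_{im}\phi(\bar q,p_{\cdot im})+\Delta_{im}(P_{\cdot im}-p_{\cdot im})+R_{im},\qquad\E|R_{im}|^2\le CN^{-2}.
\]
The centered remainders are independent for different $m$, so they contribute $O_P(N^{-1/2})$ to $Z$. Thus $Z=H_x^-\xi+o_P(1)$ with
\[
\xi:=\sqrt{N/M}\sum_{m,i}\Delta_{im}(P_{\cdot im}-p_{\cdot im}).
\]
This is a sum of $2NM$ independent centered vectors of size $O((NM)^{-1/2})$, one for each allele copy in the database. Its covariance is the bounded matrix $\Gamma_x$. The claim follows from the Lindeberg--Feller theorem, applied along subsequences on which $\Gamma_x$ and $H_x$ converge.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P1}]
Steps 1 and 2 apply with $q$ in place of $\hat q$. Since $X$ and $P$ are independent, $\nabla\ell^N(q)-\nabla\ell(p,q|X)$ has mean $\beta/(2N)+O(N^{-2})$ and covariance $O(1/(MN))$. The vector $\nabla\ell(p,q|X)$ is an average of independent bounded terms, with mean $1$ and covariance $(H-11^\top)/(2M)$. Hence $Z':=\sqrt{2M}H^-\nabla\ell(p,q|X)$ has the stated normal approximation. Now use Lemma~\ref{L1} with $h=\ell^N$, $q_0=q$ and $v=1$, where $\eta_1+\eta_2\le C/N+O_P(M^{-1/2})$.
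\end{proof}

\subsection{Unbiased estimating functions}

From now on, $\bN$ is arbitrary. We look for functions of $q$ and $D$ whose mean vanishes exactly, whatever the allele frequencies are.

Put $N_0:=1$, $P_0:=X/2$ and $a_0:=\sum_kq_ka_k$. We use variables $u=(u_0,\dots,u_K)$ with $u_k\in\mathbb R^{I-1}$, and insert an element of $\bS_I$ for $u_k$ by dropping its last coordinate. Call a polynomial \emph{admissible} if its total degree in $u_k$ is at most $2N_k$ for each $k=0,\dots,K$. Write $(y)_j:=y(y-1)\cdots(y-j+1)$. For an admissible monomial $u^\gamma$, set
\[
U[u^\gamma]:=\prod_{k=0}^K\frac{\prod_{i<I}(2N_kP_{ki})_{\gamma_{ki}}}{(2N_k)_{\gamma_{k1}+\dots+\gamma_{k,I-1}}},
\]
where the $k$th factor is $\prod_{i<I}P_{ki}^{\gamma_{ki}}$ if $N_k=\infty$, and extend $U$ linearly. Each factor is the probability of drawing a prescribed sequence of alleles, so $0\le U[u^\gamma]\le1$. The factorial moments of the multinomial distribution give
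\begin{equation}\label{eq:U}
\E_{q,a}\big[U[\varphi]\big]=\varphi(a_0,a_1,\dots,a_K)\qquad\text{for admissible }\varphi.
\end{equation}

\begin{definition}[Estimating functions and information]
Let $\mathcal F_\bN$ be the space of polynomials $f(q,u)$ which are admissible in $u$ and vanish whenever $q\in\bS$ and $u_0=\sum_{k\geq1}q_ku_k$. For $f\in\mathcal F_\bN$, put $g_f(q;D):=U[f(q,\cdot)]$. If $H(q,G)$ is finite, the \emph{information for database size $\bN$} is defined by
\begin{equation}\label{eq:J}
s^\top J_\bN(q,G)s:=\sup_{f\in\mathcal F_\bN}\E_{q,G}\big[2g_f(q;D)S_s-g_f(q;D)^2\big],\qquad s\in\bT.
\end{equation}
\end{definition}

The supremum is the squared norm of the projection of $S_s$ onto the closure of $\{g_f(q;D):f\in\mathcal F_\bN\}$ in $L^2(\mathbb P_{q,G})$. So it is a quadratic form in $s$, it is convex in $G$, and
\begin{equation}\label{eq:CS}
J_\bN\le2H,\qquad\E_{q,G}[g_fS_s]^2\le\E_{q,G}[g_f^2]\cdot s^\top J_\bN s .
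\end{equation}
Moreover,
\begin{equation}\label{eq:unb}
\E_{q,a}[g_f(q;D)]=0,\qquad-\E_{q,a}[\partial_sg_f(q;D)]=\E_{q,a}[g_f(q;D)S_s],
\end{equation}
where $\partial_s$ is the derivative with respect to $q$ in direction $s\in\bT$. The first identity follows from \eqref{eq:U}. It is polynomial in $q$, and differentiating it gives the second one, provided that $\ip q{a_{\cdot i}}=0$ only if $a_{\cdot i}=0$.

An example is
\[
f_s(q,u):=\sum_{i=1}^I\Big(u_{0i}-\sum_{k\geq1}q_ku_{ki}\Big)\sum_{k\geq1}s_ku_{ki},\qquad u_{kI}:=1-\sum_{i<I}u_{ki}.
\]
It has degree at most two in each $u_k$, and so belongs to every $\mathcal F_\bN$. By \eqref{eq:U},
\begin{equation}\label{eq:fs}
-\E_{q,a}[\partial_sg_{f_s}(q;D)]=\sum_i\ip s{a_{\cdot i}}^2 .
\end{equation}
The next lemma shows that we have found essentially all unbiased estimating functions.

\begin{lemma}[Completeness]\label{L2}
Let $q\in\bS^\circ$ and $\mathcal K:=\{k\ge1:N_k<\infty\}$. Assume that, under $G$, the conditional law of $(a_k)_{k\in\mathcal K}$ given the other rows dominates a positive multiple of the uniform distribution. Then $\{g_f(q;D):f\in\mathcal F_\bN\}$ is dense in
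\[
\mathcal U:=\{g(D)\in L^2(\mathbb P_{q,G}):\E[g(D)|a]=0\text{ a.s.}\}.
\]
In particular, if all $N_k=\infty$, then $J_\bN(q,G)=2H(q,G)$ for every $G$.
\end{lemma}

\begin{proof}
Let $y$ be the collection of rows $a_k$ with $N_k=\infty$, which is part of $D$, and put $c(y):=\sum_{k:N_k=\infty}q_ka_k$. Let $g\in\mathcal U$. For fixed $y$, it is a function of $(X,(P_k)_{k\in\mathcal K})$, which takes finitely many values. The number of these values equals the number of admissible monomials in $(u_0,u_{\mathcal K})$, and $U$ is injective, since $\varphi$ can be recovered from the expectations of $U[\varphi]$ under arbitrary independent multinomial laws. Hence $g(\cdot,y)=U[\varphi_y]$ for a unique admissible polynomial $\varphi_y(u_0,u_{\mathcal K})$, whose coefficients are measurable in $y$.

By \eqref{eq:U} and the assumption on $G$, for almost every $y$ the polynomial
\[
u_{\mathcal K}\mapsto\varphi_y\Big(c(y)+\sum_{k\in\mathcal K}q_ku_k,\;u_{\mathcal K}\Big)
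\]
vanishes almost everywhere on a product of simplices, and thus identically. Let $\varphi_1,\dots,\varphi_n$ be a basis of the admissible polynomials in $(u_0,u_{\mathcal K})$ which vanish on $\{u_0=\sum_{k\in\mathcal K}q_ku_k\}$. Translations of $u_0$ preserve admissibility. So there are measurable $w_j$ with
\[
g=\sum_{j=1}^nw_j(y)\,U\big[\varphi_j(u_0-c(y),u_{\mathcal K})\big]\qquad\text{a.s.}
\]
The factors $U[\cdots]$ are bounded. Multiply $g$ by the indicator of $\{\max_j|w_j(y)|\le R\}$ for large $R$, and then approximate the bounded coefficients in $L^2$ by polynomials in $y$. This approximates $g$ by functions $U[\varphi]$, where $\varphi(u)$ is admissible and vanishes on $\{u_0=\sum_{k\geq1}q_ku_k\}$. Finally,
\begin{equation}\label{eq:scale}
f(q',u):=\varphi\Big(u_0,\frac{q_1'}{q_1}u_1,\dots,\frac{q_K'}{q_K}u_K\Big)
\end{equation}
defines an element of $\mathcal F_\bN$ with $g_f(q;D)=U[\varphi]$.

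If all $N_k=\infty$, the assumption on $G$ is void and $S_s\in\mathcal U$. This gives the last claim.
\end{proof}

\begin{remark}[The bi-allelic case]
Let $I=2$, $q\in\bS^\circ$ and all $N_k<\infty$. Then $f(q,u)=(u_0-\sum_kq_ku_k)\,w(u)$, where $w$ has degree at most $2N_k-1$ in each $u_k$. So there are exactly $2\prod_{k\geq1}(2N_k)$ linearly independent unbiased estimating functions, and they have a leave-one-out form. Remove one allele $\xi_k\in\{0,1\}$ from each of the samples $k=0,\dots,K$. Multiply $\xi_0-\sum_{k\geq1}q_k\xi_k$ by a weight computed from the remaining alleles, and average over all choices of the removed alleles.
\end{remark}

\subsection{A central limit theorem for reference databases of any size}

Our estimator is computed in two steps. First, let $\tilde q$ minimize
\[
R(q):=\frac1M\sum_m\Big(\Big|\tfrac12X_{\cdot m}-\sum_kq_kP_{k\cdot m}\Big|^2-\sum_kq_k^2\,\frac{1-|P_{k\cdot m}|^2}{2N_k-1}\Big)
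\]
over $\bS$. The subtracted term is the sample size correction known from $f$-statistics \citep{Patterson}.

Second, choose an integer $d\ge3$, which may depend on $M$. Equip polynomials in $(q,u)$ with the Euclidean norm $\|\cdot\|$ for which the monomials are orthogonal and a monomial of total degree $j$ has squared norm $2^j$. Let $f_1,\dots,f_n$ be an orthonormal basis of $\{f\in\mathcal F_\bN:\deg f\le d\}$, and put $g:=(g_{f_1},\dots,g_{f_n})^\top$. Let $\dot g$ be the $n\times K$ matrix with $\dot gs=\partial_sg$ for $s\in\bT$ and $\dot g1=0$. With $\varepsilon:=M^{-1/5}$, define
\begin{align*}
\bar g(q)&:=\frac1M\sum_mg(q;D_m),&\hat A&:=-\frac1M\sum_m\dot g(\tilde q;D_m),\\
\hat\Omega&:=\frac1M\sum_mgg^\top(\tilde q;D_m),&\hat F&:=(\hat\Omega+\varepsilon E_n)^{-1}\hat A,\qquad\hat J:=\hat A^\top\hat F .
\end{align*}
The estimator and its estimated covariance (scaled by $M$) are
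\begin{equation}\label{eq:est}
q^\star:=\tilde q+\hat J^-\hat F^\top\bar g(\tilde q),\qquad\hat V:=\hat J^-\hat F^\top\hat\Omega\hat F\hat J^- .
\end{equation}
They may be defined arbitrarily if $\hat J$ or $\hat V$ is singular on $\bT$, an event whose probability will tend to zero. The entries of $q^\star$ sum to one, but may be negative.

\begin{assumption}\label{A2}
(a) For all $s\in\bT$, we have $\frac1M\sum_{m,i}\ip s{p_{\cdot im}}^2\ge\kappa|s|^2$.

\noindent(b) We have $\ip q{p_{\cdot im}}>0$ unless $p_{\cdot im}=0$, and $H(q,G_p)\le1/\kappa$.
\end{assumption}

\begin{remark}
Part (a) is a quantitative form of the identifiability assumption of \citet{PR}. Part (b) bounds the Fisher information. If $\min_kq_k\ge c$, then $H\le I/c$ for arbitrary $p$, so rare, private and absent alleles are allowed. If all $\ip q{p_{\cdot im}}\ge c$, then $H\le K/c$, and $q$ may lie on the boundary of $\bS$.
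\end{remark}

\begin{theorem}[Central limit theorem for any reference database]\label{T2}
Let Assumption~\ref{A2} hold and $M\to\infty$. Let $q\in\bS$, $p$, $d\geq3$ and $\bN\in\{1,2,\dots,\infty\}^K$ depend on $M$ in an arbitrary way.
\begin{enumerate}
\item There are non-random matrices $V$ with $c\le V\le C$ and $\hat V-V\to0$ in probability, and
\[
\sqrt M\,(\hat V^-)^{1/2}(q^\star-q)
\]
converges weakly to the standard normal distribution on $\bT$.
\item Suppose in addition that $d\to\infty$, $q\to q^0\in\bS^\circ$, $G_p\Rightarrow G$ and $\bN\to\bN^0\in\{1,2,\dots,\infty\}^K$. Put $J:=J_{\bN^0}(q^0,G)$. Then $J>0$, and every limit point of $V$ is at most $J^-$.
\item In the situation of 2., suppose that all $N_k^0$ are infinite, or that all are finite and $G\{a:\min_{k,i}a_{ki}>0\}>0$. Then
\[
\sqrt M(q^\star-q)\Rightarrow\mathcal N(0,J^-).
\]
In the first case, $J^-=\frac12H(q^0,G)^-$, which is the asymptotic covariance of the ML-estimator for known allele frequencies.
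\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: The initial estimator.} The covariance matrix of $P_{k\cdot m}$ has trace $(1-|p_{k\cdot m}|^2)/(2N_k)$, and this is also the mean of $(1-|P_{k\cdot m}|^2)/(2N_k-1)$. Hence, for $q'\in\bS$,
\[
\E[R(q')]-\E[R(q)]=\frac1M\sum_{m,i}\ip{q'-q}{p_{\cdot im}}^2\ge\kappa|q'-q|^2 .
\]
The coefficients of the quadratic polynomial $R-\E[R]$ are averages of $M$ independent, centered, bounded variables. So its Lipschitz constant $\Lambda$ on $\bS$ is $O_P(M^{-1/2})$. From $R(\tilde q)\le R(q)$ we get $\kappa|\tilde q-q|^2\le\Lambda|\tilde q-q|$, and therefore $\tilde q-q=O_P(M^{-1/2})$.

\emph{Step 2: Bounds which do not depend on $d$ and $\bN$.} Let $f$ have coefficients $c_\nu$, where $\nu$ runs over monomials, of degree $j_\nu$. Let $|s|\le1$. Since $0\le U[u^\gamma]\le1$, each of $|g_f|$, $|\partial_sg_f|$ and $|\partial_s^2g_f|$ is bounded on $\bS$ by
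\[
\sum_\nu(1+j_\nu)^2|c_\nu|\le\Big(\sum_\nu(1+j_\nu)^42^{-j_\nu}\Big)^{1/2}\|f\|\le C\|f\|.
\]
Identify $f$ with its coordinate vector in $\mathbb R^n$, so that $g_f=f^\top g$ and $\|f\|=|f|$. It follows that $g$ and its first two derivatives are bounded in norm by $C$. Put
\[
A:=-\E_{q,G_p}[\dot g(q;D)],\qquad\Omega:=\E_{q,G_p}[gg^\top(q;D)].
\]
Replacing $\tilde q$ by $q$ changes $\hat A$ and $\hat\Omega$ by $O(|\tilde q-q|)$. After this replacement, they are averages of independent matrices with bounded Frobenius norm, and their means are $A$ and $\Omega$. By \eqref{eq:unb}, every summand of $\bar g(q)$ is centered. Chebyshev's inequality gives
\begin{equation}\label{eq:conc}
|\hat A-A|+|\hat\Omega-\Omega|+|\bar g(q)|=O_P(M^{-1/2}).
\end{equation}

\emph{Step 3: The population quantities.} Put
\[
F:=(\Omega+\varepsilon E_n)^{-1}A,\qquad J_\varepsilon:=A^\top F,\qquad V:=J_\varepsilon^-F^\top\Omega FJ_\varepsilon^- .
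\]
Completing the square shows that
\begin{equation}\label{eq:var}
s^\top J_\varepsilon s=\max_{f\in\mathbb R^n}\big(2f^\top As-f^\top\Omega f-\varepsilon|f|^2\big),
\end{equation}
where $f^\top As=\E_{q,G_p}[g_fS_s]$ by \eqref{eq:unb}. Hence $J_\varepsilon\le J_\bN(q,G_p)\le2/\kappa$. For a lower bound, insert $f=tf_s$, which has degree at most three. By \eqref{eq:fs}, Assumption~\ref{A2}(a) and $\|f_s\|\le C|s|$, we find $s^\top J_\varepsilon s\ge(2t\kappa-Ct^2)|s|^2$ for all $t>0$. So $J_\varepsilon\ge c$.

The identity $F^\top\Omega F+\varepsilon F^\top F=J_\varepsilon$ yields
\[
|F|\le C\varepsilon^{-1/2}=CM^{1/10},\qquad F^\top\Omega F\le J_\varepsilon,\qquad V\le J_\varepsilon^- .
\]
For $s,v\in\bT$, the vector $f:=FJ_\varepsilon^-v$ satisfies $f^\top As=\ip vs$ and $f^\top\Omega f=v^\top Vv$. Using \eqref{eq:CS} with $s=J_\bN(q,G_p)^-v$, we obtain $V\ge J_\bN(q,G_p)^-$. Altogether,
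\begin{equation}\label{eq:sand}
c\le\tfrac12H(q,G_p)^-\le J_\bN(q,G_p)^-\le V\le J_\varepsilon^-\le C .
\end{equation}

\emph{Step 4: Proof of 1.} By \eqref{eq:conc},
\[
\hat F-F=(\hat\Omega+\varepsilon E_n)^{-1}\big(\hat A-A+(\Omega-\hat\Omega)F\big)=O_P(M^{1/5-1/2+1/10})=O_P(M^{-1/5}).
\]
It follows that $\hat J-J_\varepsilon$ and $\hat J^--J_\varepsilon^-$ are $O_P(M^{-1/5})$, and that
\[
\hat J^-\hat F^\top-J_\varepsilon^-F^\top=O_P(M^{-1/10}),\qquad\hat F^\top\hat\Omega\hat F-F^\top\Omega F=O_P(M^{-1/10}).
\]
In particular, $\hat V-V\to0$ in probability. By Taylor's formula and Steps 1 and 2,
\[
\bar g(\tilde q)=\bar g(q)-\hat A(\tilde q-q)+O_P(1/M).
\]
Insert this into \eqref{eq:est}. Since $\hat J^-\hat F^\top\hat A$ is the identity on $\bT$, the term $\tilde q-q$ cancels, and
\[
\sqrt M(q^\star-q)=\frac1{\sqrt M}\sum_mJ_\varepsilon^-F^\top g(q;D_m)+O_P(M^{-1/10}).
\]
The summands are independent, centered and bounded by $CM^{1/10}=o(\sqrt M)$. Their average covariance is $V$. The Lindeberg--Feller theorem and \eqref{eq:sand} give the claim.

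\emph{Step 5: Proof of 2.} Assumption~\ref{A2}(a) passes to the limit $G$, so inserting multiples of $f_s$ into \eqref{eq:J} shows $J>0$. Fix $f\in\mathcal F_{\bN^0}$. For large $M$, we have $f\in\mathcal F_\bN$ and $\deg f\le d$. By \eqref{eq:U}, $\E_{q,a}[\partial_sg_f]$ is a polynomial in $(q,a)$ which does not depend on $\bN$. Next, $\E_{q,a}[g_f^2]$ is a polynomial in $(q,a)$ which converges uniformly to its counterpart for $\bN^0$. Indeed, if $N_k\to\infty$, the $k$th factor of $U[u^\gamma]$ is bounded and converges in $L^2$ to $\prod_{i<I}a_{ki}^{\gamma_{ki}}$, uniformly in $a$. Since $\varepsilon\|f\|^2\to0$, we obtain from \eqref{eq:var} and \eqref{eq:unb} that
\[
\liminf_{M\to\infty}s^\top J_\varepsilon s\ge\E_{q^0,G}[2g_fS_s-g_f^2],
\]
where the right-hand side is computed for $\bN^0$. Taking the supremum over $f$, every limit point of $J_\varepsilon$ is at least $J$. Now use $V\le J_\varepsilon^-$.

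\emph{Step 6: Proof of 3.} It suffices to show that every limit point of $V$ is at least $J^-$. If all $N^0_k$ are infinite, this follows from \eqref{eq:sand}, the continuity of $H$ and Lemma~\ref{L2}.

If all $N_k^0$ are finite, then $\bN=\bN^0$ eventually. Take a basis of the admissible polynomials which vanish on $\{u_0=\sum_kq^0_ku_k\}$. For every $q'\in\bS^\circ$, the rescaling \eqref{eq:scale} (with $q^0$ in place of $q$) turns it into a basis of $\{g_f(q';\cdot):f\in\mathcal F_\bN\}$, which depends continuously on $q'$. Its Gram matrix under $\mathbb P_{q^0,G}$ is non-singular, since every value of $D$ has positive probability. The Gram matrix and the inner products with $S_s$ are continuous in $(q',G)$. Hence $J_\bN(q,G_p)\to J$, and \eqref{eq:sand} finishes the proof.
\end{proof}

\subsection{Optimality}

We now compare $q^\star$ with arbitrary estimators $T=T(D_1,\dots,D_M)$ whose entries sum to one. Let $L:\bT\to[0,\infty)$ be bounded, continuous and bowl-shaped, i.e.\ its sublevel sets are convex and symmetric. For fixed $q$ and $G$, the worst-case risk near $(q,G)$ is
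\[
\mathcal R_{M,\delta}(T):=\sup\Big\{\E_{q',p}\big[L(\sqrt M(T-q'))\big]:\ |q'-q|\le\delta,\ \rho(G_p,G)\le\delta\Big\},
\]
where $q'\in\bS$ and $p\in\mathcal A^M$.

\begin{theorem}[The optimal variance for any reference database]\label{T3}
Let $q\in\bS^\circ$, and let $G$ satisfy $\int\sum_i\ip s{a_{\cdot i}}^2G(da)>0$ for all $s\in\bT\setminus\{0\}$. Let $\bN\to\bN^0\in\{1,2,\dots,\infty\}^K$ as $M\to\infty$, and $Z\sim\mathcal N(0,J_{\bN^0}(q,G)^-)$. Then, for every sequence of estimators $T$ and every $\delta>0$,
\[
\liminf_{M\to\infty}\mathcal R_{M,\delta}(T)\ge\E[L(Z)].
\]
If $d\to\infty$, the estimator $q^\star$ attains this bound:
\[
\lim_{\delta\downarrow0}\limsup_{M\to\infty}\mathcal R_{M,\delta}(q^\star)=\E[L(Z)].
\]
\end{theorem}

\begin{remark}[Results used in the proof]\label{rem:LAM}
We use two facts from \citet[Lemma~8.5 and Theorem~8.11]{vdV}. By Anderson's lemma, $\int L\,d\mathcal N(0,V)$ is non-decreasing in $V$. The local asymptotic minimax theorem concerns $M$ independent observations from a model $(Q_\theta)$ which is differentiable in quadratic mean at $\theta=0$, with non-singular Fisher information $J'$. It states that all estimators $\hat\theta$ satisfy
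\[
\sup_{\Theta}\liminf_{M\to\infty}\max_{\theta\in\Theta/\sqrt M}\E_\theta\big[L(\sqrt M(\hat\theta-\theta))\big]\ge\int L\,d\mathcal N(0,(J')^-),
\]
where the supremum is over finite sets $\Theta$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{T3}]
\emph{Step 1: Reductions.} If $N^0_k=\infty$, we reveal the allele frequencies of population $k$ and attach an independent uniform variable to each marker. The reference sample can be simulated from these, and the uniform variables do not affect likelihood ratios. For the lower bound, we may therefore assume $\bN=\bN^0$.

Let $G'$ arise from $G$ by replacing the rows $a_k$ with $N_k<\infty$ by independent, uniformly distributed rows. Put $G_t:=(1-t)G+tG'$, where $t\in(0,1)$ is so small that $\rho(G_t,G)<\delta$. The rows with $N_k=\infty$ have the same joint law under $G$ and $G'$, so $G_t$ satisfies the assumption of Lemma~\ref{L2}. By \eqref{eq:fs}, convexity and \eqref{eq:CS},
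\begin{equation}\label{eq:Jt}
0<J_\bN(q,G_t)\le J_\bN(q,G)+2tH(q,G').
\end{equation}

\emph{Step 2: A nearly least favorable submodel.} We work in the space of square-integrable functions of $D$ under $\mathbb P_{q,G_t}$. The closed subspace $\mathcal U$ of Lemma~\ref{L2} is the orthogonal complement of $\{\E[h(a)|D]:h\text{ bounded}\}$. Decompose
\[
\E[S_s|D]=S_s'+S_s'',\qquad S_s'\in\mathcal U,\quad S''_s\in\mathcal U^\perp .
\]
By Lemma~\ref{L2}, $\E[(S'_s)^2]=s^\top J_\bN(q,G_t)s$. The variable $S_s''$ is centered, so it is a limit of functions $\E[h(a)|D]$ with bounded, centered $h$. Let $\eta>0$. Applying this to a basis of $\bT$, we find a bounded $h:\mathcal A\to\bT$ with $\int h\,dG_t=0$ and
\[
\E\Big[\big(S_s''-\E[\ip s{h(a)}|D]\big)^2\Big]\le\eta|s|^2,\qquad s\in\bT.
\]
For small $\theta\in\bT$, let $G_{t,\theta}:=(1-\ip\theta h)G_t$, and let $Q_\theta$ be the law of $D$ under $\mathbb P_{q+\theta,G_{t,\theta}}$. Then
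\begin{align*}
\frac{dQ_\theta}{dQ_0}&=\E\Big[(1-\ip\theta{h(a)})\prod_{i:X_i>0}\Big(1+\frac{\ip\theta{a_{\cdot i}}}{\ip q{a_{\cdot i}}}\Big)^{X_i}\,\Big|\,D\Big]\\
&=1+\E[S_\theta-\ip\theta{h(a)}|D]+O(|\theta|^2).
\end{align*}
Since $q\in\bS^\circ$ and $h$ is bounded, the linear term is $O(|\theta|)$, and both bounds are uniform in $D$, with constants depending on $q$ and $h$. Hence $(Q_\theta)$ is differentiable in quadratic mean at $0$. Its score in direction $s$ is the orthogonal sum of $S_s'$ and $S_s''-\E[\ip s{h(a)}|D]$. So its Fisher information $J'$ satisfies
\begin{equation}\label{eq:Jp}
J_\bN(q,G_t)\le J'\le J_\bN(q,G_t)+\eta .
\end{equation}

\emph{Step 3: The lower bound.} Let $\theta=O(M^{-1/2})$, let the IA be $q+\theta$, and draw $p_1,\dots,p_M$ independently from $G_{t,\theta}$. Then $D_1,\dots,D_M$ are independent with law $Q_\theta$, and $\rho(G_p,G_t)\to0$ in probability. Thus $\rho(G_p,G)\le\delta$ with probability tending to one. Conditioning on $p$ and using that $L$ is bounded, we find
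\[
\E_\theta\big[L(\sqrt M(T-q-\theta))\big]\le\mathcal R_{M,\delta}(T)+o(1).
\]
By Remark~\ref{rem:LAM}, \eqref{eq:Jt} and \eqref{eq:Jp},
\[
\liminf_{M\to\infty}\mathcal R_{M,\delta}(T)\ge\int L\,d\mathcal N\Big(0,\big(J_\bN(q,G)+2tH(q,G')+\eta\big)^-\Big).
\]
Now let $\eta\to0$ and $t\to0$.

\emph{Step 4: Attainment.} The lower bound also applies to $q^\star$. If the last claim failed, there would be a sequence with $M\to\infty$, $q'\to q$ and $G_p\Rightarrow G$, along which the risk of $q^\star$ converges to a number larger than $\E[L(Z)]$. Assumption~\ref{A2} holds eventually along this sequence, for some $\kappa>0$. By parts 1 and 2 of Theorem~\ref{T2}, a subsequence satisfies $\sqrt M(q^\star-q')\Rightarrow\mathcal N(0,V^*)$ with $V^*\le J_{\bN^0}(q,G)^-$. This contradicts Anderson's lemma.
\end{proof}

\section{Applications}\label{S3}

\subsection{Error bars}

Let $\chi^2_{K-1,1-\alpha}$ be the $(1-\alpha)$-quantile of the $\chi^2$-distribution with $K-1$ degrees of freedom. By Theorem~\ref{T2}, the region
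\[
\mathcal C:=\big\{q\in\bS:M(q^\star-q)^\top\hat V^-(q^\star-q)\le\chi^2_{K-1,1-\alpha}\big\}
\]
satisfies
\[
\sup_{\bN,q,p}\big|\mathbb P_{q,p}(q\in\mathcal C)-(1-\alpha)\big|\xrightarrow{M\to\infty}0 .
\]
The supremum is over all database sizes and all $(q,p)$ satisfying Assumption~\ref{A2}. This includes unbalanced databases and non-admixed test individuals. The barplots of \citet{PR} can be drawn with center $q^\star$ and the eigenvectors and eigenvalues of $\hat V/M$. If a point estimate in $\bS$ is required, one can use $\Pi_{\hat V^-}(q^\star)$. It agrees with $q^\star$ with probability tending to one if $q$ stays away from the boundary.

\subsection{Two populations}\label{S32}

Let $K=I=2$ and $N_1=N_2=N/2$. Suppose that at every marker, the first allele has frequencies $(1+\delta)/2$ and $(1-\delta)/2$ in the two populations, where $0<\delta<1$. Put $t:=q_1-q_2\in(-1,1)$ and $s:=(1,-1)^\top$. Then $s^\top Hs=4\delta^2/(1-\delta^2t^2)$, and the leading bias term of $\hat Q^N_1$ in Proposition~\ref{P1} is
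\begin{equation}\label{eq:exb}
\frac{\ip s\beta}{2N\,s^\top Hs}=-\frac{(1-\delta^2)\,t}{4N}\Big(\frac1{\delta^2}+\frac{2(1+t^2)}{1-\delta^2t^2}\Big).
\end{equation}
It vanishes only for $t=0$, and otherwise makes the individual look more admixed than it is.

The optimal variance is also explicit. Let $X,P_1,P_2$ now refer to the first allele. Differentiating the first identity in \eqref{eq:unb} with respect to the two allele frequencies shows that every $g_f$ is orthogonal to their scores. These two scores and $S_s$ lie in the three-dimensional span of the centered variables $X,P_1,P_2$. Within this span, the orthogonal complement of the two scores is generated by $g:=X/2-q_1P_1-q_2P_2$, which is itself of the form $g_f$. So $s^\top J_\bN s=\delta^2/\E[g^2]$, and $\sqrt M(q_1^\star-q_1)$ has asymptotic variance
\begin{equation}\label{eq:exv}
\frac1{8\delta^2}\Big(1-\delta^2t^2+\frac{(1+t^2)(1-\delta^2)}N\Big).
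\end{equation}
For example, take $\delta=0.2$, $q=(0.8,0.2)$ and $N=100$. Then \eqref{eq:exb} is about $-0.04$, which equals one asymptotic standard deviation at about $M=2000$ markers and does not decrease with $M$. In contrast, \eqref{eq:exv} exceeds the variance for known allele frequencies by only $1.3\%$.

\subsection{Comparison to least squares}

The second step of our construction can reduce the variance by an arbitrarily large factor. Let $K=I=2$ and $N_1=N_2=\infty$. Let the first allele have frequencies $(\frac12,0)$ at half of the markers, and $(1,\frac12)$ at the others. Put $w_1:=\frac{q_1}2(1-\frac{q_1}2)$ and $w_2:=\frac14(1-q_1^2)$. Up to truncation to $[0,1]$, we have $\tilde q_1=\frac1M\sum_m(X_{1m}-2p_{21m})$, so $\sqrt M(\tilde q_1-q_1)$ has asymptotic variance $w_1+w_2$. By Theorem~\ref{T2}, the corresponding value for $q_1^\star$ is $4w_1w_2/(w_1+w_2)$. As $q_1\to0$, the former tends to $1/4$ and the latter to $0$.

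\section{Discussion}

A finite reference database affects the ML-estimator of IA in two ways. It adds a variance of order $1/(MN)$, as found by \citet{PR}, and it adds a bias of order $1/N$. Additional markers reduce only the first effect. The bias can be avoided completely: one diploid individual per population suffices for estimation at rate $\sqrt M$. The unavoidable cost of the finite database is the reduction of the information per marker from $2H$ to $J_\bN$. By Theorem~\ref{T2}, this cost disappears when the reference samples grow, regardless of how their sizes compare with $M$.

Our results have some limits. Optimality is proved for $q\in\bS^\circ$, while on the boundary we prove limit theorems and valid coverage only. The constant $\kappa$ is fixed, so we do not treat populations which become indistinguishable as $M$ grows. All statements are asymptotic. We have not run simulations, and the choices of $d$, $\varepsilon$ and the norm on polynomials are not tuned for small marker sets. Finally, we assume independent markers and a database which contains all ancestral populations. Under linkage, \eqref{eq:unb} remains true as long as the distribution at each single marker is unchanged, but the variance estimate and the information bound would have to be modified.

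\begin{thebibliography}{99}

\bibitem[Alexander and Lange(2011)]{AL}
D.~H. Alexander and K.~Lange. Enhancements to the ADMIXTURE algorithm for individual ancestry estimation. \emph{BMC Bioinformatics} 12:246, 2011.

\bibitem[Alexander et~al.(2009)]{ANL}
D.~H. Alexander, J.~Novembre and K.~Lange. Fast model-based estimation of ancestry in unrelated individuals. \emph{Genome Res.} 19:1655--1664, 2009.

\bibitem[Bing et~al.(2022)]{BBN}
X.~Bing, F.~Bunea and J.~Niles-Weed. Estimation and inference for the Wasserstein distance between mixing measures in topic models. arXiv:2206.12768, 2022.

\bibitem[Bonhomme(2012)]{Bonhomme}
S.~Bonhomme. Functional differencing. \emph{Econometrica} 80:1337--1385, 2012.

\bibitem[Bonhomme et~al.(2026)]{BJW}
S.~Bonhomme, K.~Jochmans and M.~Weidner. Orthogonal moments in likelihood models. arXiv:2609.31561, 2026.

\bibitem[Carrasco and Florens(2000)]{CF}
M.~Carrasco and J.-P. Florens. Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16:797--834, 2000.

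\bibitem[Dette et~al.(2026)]{Dette}
H.~Dette, C.~S. Heinzel, Z.~K. Lange and P.~Pfaffelhuber. Testing for single-population ancestry in the admixture model. arXiv:2606.01990, 2026.

\bibitem[Hahn and Newey(2004)]{HN}
J.~Hahn and W.~Newey. Jackknife and analytical bias reduction for nonlinear panel models. \emph{Econometrica} 72:1295--1319, 2004.

\bibitem[Hansen(1982)]{Hansen}
L.~P. Hansen. Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50:1029--1054, 1982.

\bibitem[Heinzel(2025)]{Heinzel}
C.~S. Heinzel. Consistency and central limit results for the maximum likelihood estimator in the admixture model. arXiv:2507.19564, 2025.

\bibitem[Lipson et~al.(2013)]{Lipson}
M.~Lipson et~al. Efficient moment-based inference of admixture parameters and sources of gene flow. \emph{Mol. Biol. Evol.} 30:1788--1802, 2013.

\bibitem[Neyman and Scott(1948)]{NS}
J.~Neyman and E.~L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica} 16:1--32, 1948.

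\bibitem[Patterson et~al.(2012)]{Patterson}
N.~Patterson et~al. Ancient admixture in human history. \emph{Genetics} 192:1065--1093, 2012.

\bibitem[Pfaff et~al.(2004)]{Pfaff}
C.~L. Pfaff, J.~Barnholtz-Sloan, J.~K. Wagner and J.~C. Long. Information on ancestry from genetic markers. \emph{Genet. Epidemiol.} 26:305--315, 2004.

\bibitem[Pfaffelhuber and Rohde(2022)]{PR}
P.~Pfaffelhuber and A.~Rohde. A central limit theorem concerning uncertainty in estimates of individual admixture. \emph{Theor. Popul. Biol.} 148:28--39, 2022. arXiv:2110.08348.

\bibitem[Pritchard et~al.(2000)]{PSD}
J.~K. Pritchard, M.~Stephens and P.~Donnelly. Inference of population structure using multilocus genotype data. \emph{Genetics} 155:945--959, 2000.

\bibitem[Robinson(1992)]{Robinson}
S.~M. Robinson. Normal maps induced by linear transformations. \emph{Math. Oper. Res.} 17:691--714, 1992.

\bibitem[van~der Vaart(1998)]{vdV}
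A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Xie et~al.(2022)]{XGW}
D.~Xie, L.~Gui and J.~Wang. Statistical inference for cell type deconvolution. arXiv:2202.06420, 2022.

\end{thebibliography}

\end{document}
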